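# Discretizing Optimal Stochastic Quantization: One Inequality, and a Sharper Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The ZipML framework of Zhang et al. chooses the points of an unbiased quantizer so as to minimize its variance on a dataset. Its discretization theorem bounds the variance added when these points must come from a fixed grid. We ask: *how much of the analysis does this guarantee really need?* One product inequality suffices. We round all optimal points at once and bound the loss at each input separately. This proves the full theorem, with a smaller bound and one hypothesis fewer. A second short argument improves the rate for $k$ intervals and $M$ grid cells from $O(1/(Mk))$ to $O(1/M^2)$. The leading constants in both bounds are optimal.

## 1 Introduction

In low-precision training, stochastic rounding keeps each stored number unbiased at the price of some variance. Zhang et al. (2017) minimize this variance by dynamic programming over the positions of the quantization points. To handle large datasets in one pass, they search only over a grid of candidate positions.

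This shortcut is justified by their discretization theorem, Theorem 2 of the arXiv version. It is the one theorem in their main text that is their own; the other is a quoted convergence bound for SGD. In this paper we give it a shorter, self-contained proof.

### 1.1 Summary of Technical Contributions

Rounding $x\in[p,p']$ to $p$ or $p'$ without bias has variance $(p'-x)(x-p)$. Suppose that $p$ and $p'$ move by at most $\delta$, to $q$ and $q'$. Then every $x\in[q,q']$ satisfies

$$
(q'-x)(x-q)\le(p'-x+\delta)(x-p+\delta)=(p'-x)(x-p)+\delta(p'-p)+\delta^2 .
$$

The first term on the right is the old variance of $x$ if $x\in[p,p']$, and is negative otherwise. Inputs that change intervals therefore need no separate treatment.

**(+) A Proof by One Inequality.** Averaging this inequality over the data proves the discretization theorem (Theorem 1). The original proof moves one quantization point at a time. For each move it splits the affected data into three regions, counts data points cell by cell, and sums an arithmetic series. It then accumulates the losses over the intermediate quantizers. None of these steps is needed.

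**(+) A Sharper Rate.** Rounding the quantization points at random gives a bound that is quadratic in $1/M$ and assumes nothing about the optimal quantizer (Theorem 2). One family of examples shows that both bounds are asymptotically attained (Proposition 3). The proof of Theorem 1 uses neither result.

## 2 Optimal Quantization on a Grid

**Problem Setting.** Fix data $x_1\le\dots\le x_N$ in $[0,1]$. A *quantizer* with $k$ intervals is a list $P$ of points $0=p_0\le p_1\le\dots\le p_k=1$. Its variance at $x$ and its mean variance are

$$
\mathrm{err}(x,P)=(p_j-x)(x-p_{j-1})\ \text{ for }x\in[p_{j-1},p_j],\qquad
\mathcal{MV}(P)=\frac1N\sum_{i=1}^N\mathrm{err}(x_i,P).
$$

Fix also a grid $0=d_0<d_1<\dots<d_M=1$ with $M\ge k$. Its *cells* are $[d_0,d_1),\dots,[d_{M-1},d_M]$. Let $P^*$ minimize $\mathcal{MV}$ over all quantizers with $k$ intervals, and let $\hat P$ minimize it over those whose points lie on the grid. Allowing repeated points changes neither minimum, since replacing a repeat by an unused grid point cannot increase any variance.

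An interval *crosses* a cell if they overlap in positive length. The hypotheses of Zhang et al. are:

- **(A)** Each cell has length at most $a/M$.
- **(B)** Each cell contains at most $bN/M$ data points.
- **(C)** Each interval of $P^*$ crosses at most $cM/k$ cells.

Their theorem states that (A), (B) and (C) imply

$$
\mathcal{MV}(\hat P)-\mathcal{MV}(P^*)\le\frac{a^2bk}{4M^3}+\frac{a^2bc^2}{Mk}.\tag{1}
$$

The cells cover $[0,1]$ and contain all the data, and each of the $M$ cells is crossed by at least one of the $k$ intervals. The parameters therefore satisfy

$$
a\ge1,\qquad b\ge1,\qquad c\ge1,\qquad cM/k\ge1.\tag{2}
$$

### 2.1 Nearest Rounding

**Theorem 1.** *Under (A) and (C),*

$$
\mathcal{MV}(\hat P)-\mathcal{MV}(P^*)\le\frac{a^2c}{2Mk}+\frac{a^2}{4M^2}\le\frac{3a^2c}{4Mk}.
$$

*In particular, (A), (B) and (C) imply (1).*

Thus the first term of (1) can be dropped, and a factor $bc$ can be removed from the second. The proof, in Section A, gives the same bound at every individual $x\in[0,1]$ for the rounded quantizer. This is why it never has to count data points.

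### 2.2 Stochastic Rounding

One can instead keep (B) and discard (C), the only hypothesis that refers to the unknown optimum.

**Theorem 2.** *Under (A) and (B),*

$$
\mathcal{MV}(\hat P)-\mathcal{MV}(P^*)\le\frac{ab}{2M^2}.
$$

*Data points lying on the grid need not be counted in (B).*

For bounded $a$ and $b$, the loss is $O(1/M^2)$ for every $k$. By (2), this bound also implies (1). The proof is in Section B.

**Counting Crossings.** Theorem 2 yields (1) even if (C) counts only the cells that an interval contains entirely. At most $k-1<M$ cells have a point of $P^*$ in their interior, and every other cell lies within one interval. Hence $cM/k\ge1$ and $M\le cM+k\le2cM$. It follows that $c^2/k\ge1/(2M)$, so the last term of (1) is at least $ab/(2M^2)$.

### 2.3 Tightness

**Proposition 3.** *For every $\varepsilon>0$, there is an instance satisfying (A), (B) and (C) for which*

$$
\mathcal{MV}(\hat P)-\mathcal{MV}(P^*)\ge(1-\varepsilon)\max\left\{\frac{a^2c}{2Mk}+\frac{a^2}{4M^2},\ \frac{ab}{2M^2}\right\}.
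$$

Neither bound in the maximum can therefore be improved by a constant factor over the whole range of parameters. Section C gives the construction.

## 3 Related Work

The problem, the bound (1), and the idea of moving the optimal points to their nearest grid points are due to Zhang et al. (2017). Theirs is the only earlier proof of (1) that we know. What is new in Theorem 1 is the analysis of this rounding.

**Adaptive Stochastic Quantization.** The closest argument is Lemma 6.1 of Ben Basat et al. (2024), which also replaces all optimal points at once and compares variances input by input. It keeps *both* grid neighbors of each point and distinguishes two cases. On a uniform grid this loses at most $1/(4M^2)$, but it uses $2k$ points in place of $k+1$, so it does not give (1). White and Singal (2026) extend that guarantee to weighted data. They also obtain $(1+\varepsilon)$-approximations without extra points, using algorithms that are not confined to a prescribed grid.

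**Other Related Work.** The proof of Theorem 2 combines known ideas. Unbiased rounding of a continuous optimum is the method of Raghavan and Thompson (1987). Keeping a product unbiased by rounding its factors independently is the double sampling idea of Zhang et al., applied here to the quantization points. The link between unbiased quantization and piecewise affine interpolation appears in the dual quantization of Pagès and Wilbertz (2012). Comparing a chord of a convex function with its end tangents is classical; see, for example, Rote (1992). Our proofs assume no result from these papers.

## 4 Discussion

The discretization theorem rests on the stability of a product: small changes in its two factors change the variance of every input only slightly. The distribution of the data enters only when one asks for the faster rate. Our results concern this theorem alone. We do not revisit the analyses of gradient variance, non-linear models, or greedy merging in the ZipML paper.

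---

# Supplemental Materials

## A Nearest Rounding

**Theorem 1 (restated).** *Under (A) and (C),*

$$
\mathcal{MV}(\hat P)-\mathcal{MV}(P^*)\le\frac{a^2c}{2Mk}+\frac{a^2}{4M^2}\le\frac{3a^2c}{4Mk}.
$$

*In particular, (A), (B) and (C) imply (1).*

*Proof.* Move each point $p_j$ of $P^*$ to its nearest grid point $q_j$, breaking ties downward. This preserves the order and fixes $0$ and $1$, so it gives a grid quantizer $Q$ with $k$ intervals. By (A) and (C),

$$
|q_j-p_j|\le\delta:=\frac{a}{2M},\qquad p_j-p_{j-1}\le\frac{cM}{k}\cdot\frac aM=\frac{ac}{k}.
$$

Given $x\in[0,1]$, choose $j$ with $q_{j-1}\le x\le q_j$. Enlarging two nonnegative factors, we get

$$
\begin{aligned}
\mathrm{err}(x,Q)=(q_j-x)(x-q_{j-1})
&\le(p_j-x+\delta)(x-p_{j-1}+\delta)\\
&=(p_j-x)(x-p_{j-1})+\delta(p_j-p_{j-1})+\delta^2\\
&\le\mathrm{err}(x,P^*)+\frac{a^2c}{2Mk}+\frac{a^2}{4M^2}.
\end{aligned}
$$

The last step holds because $(p_j-x)(x-p_{j-1})$ equals $\mathrm{err}(x,P^*)$ on $[p_{j-1},p_j]$ and is negative elsewhere. Averaging over the data and using $\mathcal{MV}(\hat P)\le\mathcal{MV}(Q)$ gives the first bound. By (2), we have $1/M\le c/k$, which gives the second, and $bc\ge1$, which gives (1). ∎

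## B Stochastic Rounding

**Theorem 2 (restated).** *If each cell has length at most $a/M$ and at most $bN/M$ data points in its interior, then $\mathcal{MV}(\hat P)-\mathcal{MV}(P^*)\le ab/(2M^2)$.*

*Proof.* Independently for each $j$, round the point $p_j$ of $P^*$ to an endpoint $q_j$ of its cell, with $\mathbb E q_j=p_j$. Points already on the grid stay fixed. Sorting the $q_j$ gives a random grid quantizer $Q$ with $k$ intervals.

First consider a grid point $d$, and choose $j$ with $p_{j-1}\le d\le p_j$. Rounding cannot carry a point past $d$, so $q_{j-1}\le d\le q_j$. The nearest points of $Q$ on either side of $d$ are at least as close as these two. By independence,

$$
\mathbb E\,\mathrm{err}(d,Q)\le\mathbb E\big[(q_j-d)(d-q_{j-1})\big]=(p_j-d)(d-p_{j-1})=\mathrm{err}(d,P^*).\tag{3}
$$

To pass to other inputs, put

$$
F(x)=x^2+\mathrm{err}(x,P^*),\qquad G(x)=x^2+\mathbb E\,\mathrm{err}(x,Q).
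$$

On $[p_{j-1},p_j]$ we have $F(x)=(p_{j-1}+p_j)x-p_{j-1}p_j$. Thus $F$ is continuous and piecewise affine with nondecreasing slopes in $[0,2]$, so it is convex. The same formula applied to $Q$ shows that $G$ is affine on each closed cell. By (3), $G\le F$ on the grid.

Let $s_m$ be the right slope of $F$ at $d_m$ for $m<M$, and let $s_M$ be its left slope at $1$. Then $0\le s_0\le\dots\le s_M\le2$. Take $x=d_{m-1}+\theta h$, where $h=d_m-d_{m-1}$ and $0<\theta<1$. Convexity gives

$$
F(d_{m-1})\le F(x)-\theta h\,s_{m-1},\qquad F(d_m)\le F(x)+(1-\theta)h\,s_m .
$$

Since $G(x)\le(1-\theta)F(d_{m-1})+\theta F(d_m)$, it follows that

$$
G(x)-F(x)\le\theta(1-\theta)h\,(s_m-s_{m-1})\le\frac{a}{4M}(s_m-s_{m-1}).
$$

Now average over the data. Points on the grid contribute at most zero, and the remaining bounds telescope:

$$
\mathbb E\,\mathcal{MV}(Q)-\mathcal{MV}(P^*)\le\frac bM\cdot\frac a{4M}\sum_{m=1}^M(s_m-s_{m-1})\le\frac{ab}{2M^2}.
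$$

Finally, $\mathcal{MV}(\hat P)\le\mathcal{MV}(Q)$ for every outcome of $Q$. ∎

## C Tightness

*Proof of Proposition 3.* Take an integer $n\ge3$ and an odd integer $t>4n$. Set $N=n$, $k=n+1$ and $M=nt$. Use the uniform grid with spacing $h=1/M$ and the data $x_i=(2i-1)/(2n)$. Since $t$ is odd, each $x_i$ is the midpoint of a cell.

The quantizer $P^*=(0,x_1,\dots,x_n,1)$ has mean variance zero. The hypotheses hold with $a=1$, $b=t$ and $cM/k=t+1$. The two expressions in the maximum are then $(2t+3)/(4M^2)$ and $t/(2M^2)$.

By Theorem 2, $\sum_i\mathrm{err}(x_i,\hat P)\le nt/(2M^2)=h/2$. Each term is at least the squared distance from $x_i$ to $\hat P$, so each $x_i$ has a point of $\hat P$ within distance $\sqrt h<1/(2n)$. These $n$ points are distinct and differ from $0$ and $1$. They are therefore all the interior points of $\hat P$.

For $1<i<n$, consider the interval of $\hat P$ containing $x_i$. One endpoint is the point near $x_i$, which lies on the grid and so is at least $h/2$ away. The other is the point near $x_{i-1}$ or $x_{i+1}$, which is at least $1/n-\sqrt h$ away. Hence

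$$
\mathcal{MV}(\hat P)\ge\frac{n-2}{n}\cdot\frac h2\left(\frac1n-\sqrt h\right)
=\left(1-\frac2n\right)\left(1-\sqrt{\frac nt}\right)\frac{t}{2M^2}.
$$

Choosing $n$ large, and then $t$ large, proves the claim. ∎
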